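# The Möbius Transform with Additive Error: Exact Optimality and a Tight Trade-off for Nonnegative Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**
Kennes and Smets proved that an exact algorithm using only additions needs $n2^{n-1}$ of them for the Möbius transform on the subsets of an $n$-element set. We allow arbitrary nonnegative weights, and an error $\varepsilon\le 1/100$ in every output on every basic belief assignment. The least number of additions is then
$$\Theta\Big(2^n\min\Big\{n,\ \frac1{\varepsilon\log(1/\varepsilon)}\Big\}\Big).$$
It is still exactly $n2^{n-1}$ for $\varepsilon\le 1/(300\,n\ln 2n)$, and this threshold is best possible up to a constant factor. The lower bound is a case of a bound for all finite lattices, which contains the theorem of Kennes and Smets. With negative weights, a recent Walsh–Hadamard algorithm leads to $O(2^n\sqrt{\log(1/\varepsilon)})$ operations, provided that $\log(1/\varepsilon)$ is at most a small constant times $n/\log n$. Only arithmetic operations are counted.

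## 0. Introduction and motivations

Let $\Omega$ have $n\ge1$ elements. A *basic belief assignment* (bba) spreads a unit mass $m$ over the power set $\wp\Omega$. The belief and commonality functions of Dempster–Shafer theory [Shafer 76] are obtained from sums of the form
$$\sum_{A\subseteq B}m(A),\qquad B\in\wp\Omega .$$
As in [Kennes–Smets 90], we call this map the *Möbius transform*. Many authors call it the zeta transform.

The fast Möbius transform of [Kennes–Smets 90], an instance of the method of [Yates 37], takes $n2^{n-1}$ additions. The main theorem of that paper, proved in [Kennes 92], says that this cannot be improved with additions alone: on any finite lattice, one addition is needed for each edge of the Hasse graph.

Much is now known about exact computation. The Hasse bound is attained on all semimodular lattices [Kaski et al. 16]. For $\wp\Omega$ it has analogues for OR circuits and cancellation-free XOR circuits [Boyar–Find 15], [Jukna–Sergeev 13]. It fails when cancellation is allowed: by work originating in OpenAI preprints, $2^nn^{1/2+o(1)}$ operations suffice and, granting a spectral theorem from those preprints, $\Omega(2^n\sqrt n)$ are necessary. See [Tomar 26, Theorem E], which credits this lower bound to Zhao.

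Degrees of belief, however, are rarely wanted exactly, and their approximation has a literature of its own [Harmanec 99], [Ben Yaghlane et al. 01]. The proofs of the Hasse bound do not apply to it. They need the coefficient of $m(A)$ in the output $B$ to be zero whenever $A\not\subseteq B$, and an arbitrarily small error destroys this property. Monotone computation of perturbed objects is studied in [Hrubeš 20], but for a different problem, in which a small multiple of the target is added to an easy function.

We determine what remains of the optimality theorem. Let $C(n,\varepsilon)$ be the least number of additions in a linear algorithm with nonnegative weights whose outputs are all within $\varepsilon$ of the correct values, on every bba. We prove that, with absolute constants,
$$C(n,\varepsilon)=\Theta\Big(2^n\min\Big\{n,\frac1{\varepsilon\log(1/\varepsilon)}\Big\}\Big)\quad\text{for }0<\varepsilon\le\frac1{100},$$
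$$C(n,\varepsilon)=n2^{n-1}\quad\text{for }0\le\varepsilon\le\frac1{300\,n\ln 2n}.$$
To our knowledge, neither the lower nor the upper bound was known for positive error.

Section 1 fixes the model. Section 2 builds the parts of the approximate algorithm. Section 3 assembles them, and also treats negative weights. Section 4 proves the lower bound and can be read directly after Section 1. Section 5 returns to belief functions.

## 1. M-algorithms with error

### 1.1 Weighted graphs

We use the vocabulary of [Kennes–Smets 90]. A *weighted graph* $\alpha:S\to S'$ is a real matrix indexed by $S\times S'$, and its *arrows* are its nonzero entries. It sends $f\in\mathbf R^S$ to the function $s'\mapsto\sum_s f(s)\alpha(s,s')$. In a product $\alpha\alpha'$, the left factor therefore acts first.

We write $\|\alpha\|$ for the largest absolute value of an entry. Kronecker products satisfy $\|\alpha\otimes\alpha'\|=\|\alpha\|\,\|\alpha'\|$.

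For a finite poset $P$, let $\zeta_P(a,b)$ be $1$ if $a\le b$ and $0$ otherwise. For the subsets of an $r$-element set we write $\zeta_r$, so that $\zeta_{r+r'}=\zeta_r\otimes\zeta_{r'}$.

### 1.2 Cost, size and error

**Definition 1.** An *M-algorithm* is a finite sequence of composable weighted graphs. It *computes* their product, and it is *nonnegative* if all weights are nonnegative. Its *cost* is its number of additions: a vertex receiving $k\ge1$ arrows contributes $k-1$. Its *size* is its cost plus the number of arrows of weight different from $1$.

A value can be carried forward for free along arrows of weight $1$, so M-algorithms are the same as linear straight-line programs. We bound the cost from below and the size from above. Our estimates of order thus hold whether or not multiplications are counted. As in the source, constructing the graphs is not counted.

**Definition 2.** An M-algorithm *$\varepsilon$-computes* $\zeta_P$ if it computes some $\gamma$ with $\|\gamma-\zeta_P\|\le\varepsilon$.

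Equivalently, every output has error at most $\varepsilon$ on every nonnegative input of total mass $1$. Indeed, such inputs are the convex combinations of point masses.

**Definition 3.** A weighted graph $\alpha:S\to S$ has a *factorization of width $w$ and size $\sigma$* if $\alpha=\alpha_1\alpha_2$ through a set of at most $w$ elements, where $\alpha_1$ and $\alpha_2$ have nonnegative M-algorithms of total size at most $\sigma$.

Suppose also that $\alpha':S'\to S'$ has a nonnegative M-algorithm of size $\sigma'$. The identity $\alpha\otimes\alpha'=(\alpha_1\otimes1)(1\otimes\alpha')(\alpha_2\otimes1)$ then gives one for $\alpha\otimes\alpha'$ of size at most
$$\sigma|S'|+w\sigma'.\tag{1}$$

## 2. Approximating the Möbius transform of $(\wp\Omega,\subseteq)$

### 2.1 Averaging over smaller frames

Running the fast transform on a reduced frame is a known device [Ben Yaghlane et al. 01]. Averaging several reductions gives a worst-case guarantee.

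**Lemma 1.** Let $\Psi:S\to S$ have nonnegative weights. Let $k,r\ge1$, put $b=\lceil\log_2(|S|+r)\rceil$, and suppose $kb\le r$. There is a $\zeta'$ with $\|\zeta'-\zeta_r\|\le1/k$ such that $\Psi\otimes\zeta'$ has a nonnegative M-algorithm of size $O(k|S|2^r)$.

*Proof.* Choose disjoint blocks $T_1,\dots,T_k$ of $b$ elements, and put
$$\zeta'(A,B)=\tfrac1k\,\big|\{j: A\setminus T_j\subseteq B\}\big|.$$
This equals $1$ if $A\subseteq B$. Otherwise the nonempty set $A\setminus B$ lies in at most one block, and the value is at most $1/k$.

For each $j$, sum the input over the coordinates in $T_j$, apply $\Psi\otimes\zeta_{r-b}$, and add the results to the appropriate outputs. The first and last steps have size $O(|S|2^r)$. The middle step has size $O((|S|+r)|S|2^{r-b})=O(|S|2^r)$. ∎

**Lemma 2.** For $K\ge2$ and $r\ge1$, a nonnegative M-algorithm of size $O(2^rK\log K)$ $(1/K)$-computes $\zeta_r$.

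*Proof.* We may take $K$ integral. If $K\lceil\log_2(r+1)\rceil\le r$, use Lemma 1 with $|S|=1$. Otherwise $r=O(K\log K)$, and the fast Möbius transform suffices. ∎

We need to reduce $K\log K$ to $K/\log K$. For the rest of Section 2, let $K=2^\ell$ with $\ell$ a sufficiently large integer. Let $L=2^\lambda$ be the power of two with $\ell/8<L\le\ell/4$, and put
$$\eta=K^{-1/2},\qquad p=L^2,\qquad \Delta=p^2\ell .$$

### 2.2 Towers

We first approximate an identity matrix by averaging $K$ hash functions, as in universal hashing [Carter–Wegman 79]. The hash functions will share most of their work. Sharing creates extra collisions, and geometric weights move the resulting error onto comparable pairs, where it can be repaired later.

Let $\mathbb F$ be the field with $K^2$ elements. Put
$$F=(\mathbf Z/K)^\lambda\times\mathbb F^2,\qquad \Gamma=\{0,\dots,L-1\}\times F .$$
Then $|F|=2^\mu$, where $\mu=\ell(\lambda+4)$. The first coordinate of a point of $\Gamma$ is its *level*.

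**Lemma 3.** There is a weighted graph $w:\Gamma\to\Gamma$, with a factorization of width $|\Gamma|/L^2$ and size $O(|\Gamma|K/L)$, such that:

1. $w(\xi,\xi)=1$ for all $\xi$;
2. $w(\xi,\xi')\le\eta$ if $\xi'\ne\xi$;
3. $w(\xi,\xi')\le2/K$ if $\xi'\ne\xi$ and the level of $\xi'$ is at most that of $\xi$.

*Proof.* Assign distinct elements $c_\theta\in\mathbb F$ to $\theta=0,\dots,K-1$. Write $i_s$ for the binary digits of $i$, and define
$$h_\theta(i,x,y,z)=\Big(\big(x_s+i_s\lfloor\theta/4^s\rfloor\big)_{0\le s<\lambda},\ z+c_\theta y\Big).$$
For points $\xi,\xi'$ of levels $i,j$, put
$$w(\xi,\xi')=\frac{2^{j-i}}K\,\big|\{\theta:h_\theta(\xi)=h_\theta(\xi')\}\big|.$$

Property 1 is immediate. Two distinct points of the same level collide for at most one $\theta$. If $i\ne j$, let $s$ be the lowest digit at which they differ. A collision determines $\lfloor\theta/4^s\rfloor$, so it occurs for at most $4^s\le(j-i)^2$ values of $\theta$. Property 3 follows because $\delta^22^{-\delta}\le2$ for every integer $\delta\ge1$. Property 2 follows because $L^22^L/K\le L^2K^{-3/4}\le\eta$.

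To construct the factorization, note that $4^\lambda$ divides $K$. For $0\le s\le\lambda$ let
$$V_s=\{0,\dots,K/4^s-1\}\times\{0,\dots,2^s-1\}\times F,\qquad |V_s|=K|F|/2^s .$$
Let $e_s$ be the $s$-th unit vector of $(\mathbf Z/K)^\lambda$. Draw the following arrows:

- from $\xi\in\Gamma$ to $(\nu,\xi)\in V_\lambda$, for every $\nu$;
- from $(\nu,i,x,y,z)\in V_{s+1}$ to $(\nu',\,i\bmod2^s,\,x+i_s\nu'e_s,\,y,z)\in V_s$, for the four $\nu'$ with $\lfloor\nu'/4\rfloor=\nu$;
- from $(\theta,0,x,y,z)\in V_0$ to a terminal vertex $(\theta,x,z+c_\theta y)$.

There are at most $6K|F|=6|\Gamma|K/L$ arrows, and $|F|/K\le|\Gamma|/L^2$ terminal vertices. From $\xi$ there is exactly one complete path for each $\theta$, and it ends at $(\theta,h_\theta(\xi))$.

The first factor is this network, with inputs of level $i$ multiplied by $2^{-i}$. The second is the reversed network, with outputs of level $j$ multiplied by $2^j/K$. Their product is $w$. ∎

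### 2.3 Packing towers into a power set

A *tower* in $\wp T$ is a copy of $\Gamma$ in which each set is contained in every set of higher level, and distinct sets have symmetric difference of size at least $8\Delta$. We pack towers by passing to products of chains, an approach also used for poset tilings [Gruslys et al. 19].

**Lemma 4.** There are a set $T$ of size $t$, with $\Delta\le t\le\ell^{O(1)}$, and a weighted graph $W:\wp T\to\wp T$, with a factorization of width $3\cdot2^t/L^2$ and size $O(2^tK/L)$, such that for every $A$:

1. $W(A,A)=1$, and $W(A,A')\le\eta$ for $A'\ne A$;
2. $W(A,A')\le2/K$ if $A\not\subseteq A'$;
3. any two distinct sets in the support of $W(A,\cdot)$ have symmetric difference of size at least $8\Delta$.

*Proof.* Put $M=\mu L^3$ and $g=(16M\Delta\mu L^2)^2$. The subsets of a $g$-element set can be partitioned into $\binom g{\lfloor g/2\rfloor}\le2^g/\sqrt g$ chains [de Bruijn et al. 51]. Cut each chain into runs of $16M\Delta$ consecutive members and discard the remainder. The discarded fraction of all subsets is at most $1/(\mu L^2)$. Split each run according to position modulo $8\Delta$. This gives chains of $2M$ sets, in which consecutive sets differ by at least $8\Delta$ elements.

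Let $T$ be the union of $\mu$ disjoint $g$-element sets, so $t=\mu g$. Apart from a fraction at most $1/L^2$, the set $\wp T$ is partitioned into products of $\mu$ such chains. Each product is ordered like $\{0,\dots,2M-1\}^\mu$, and its distinct points differ in at least $8\Delta$ elements of $T$.

Partition a product into the cubes $2c+\{0,1\}^\mu$, for $c\in\{0,\dots,M-1\}^\mu$. The vectors $c$ lie on at most $\mu M^{\mu-1}$ lines of direction $(1,\dots,1)$. Cut each line into runs of $L$ consecutive vectors. This discards a fraction at most $\mu L/M=1/L^2$. Each cube has $|F|$ points, all lying below every point of the next cube on its line. Hence each run is a tower.

We have disjoint towers covering all but a fraction $2/L^2$ of $\wp T$. Let $W$ be the direct sum of $w$ on each tower and the identity on the remaining sets. The assertions follow from Lemma 3. ∎

### 2.4 Distant pairs

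Call a weighted graph on $\wp T$ *ranked* if it has the form $\zeta_t(A,B)\,c(|A|,|B|)$ with $c\ge0$. It has a nonnegative M-algorithm of size $O(t^22^t)$: transform the inputs of each cardinality separately, as in [Björklund et al. 07], and combine the results.

**Lemma 5.** There are nonnegative weighted graphs $R,\Phi$ on $\wp T$ such that, entrywise,
$$(1-3/K)\,\zeta_t\le R+\Phi\le\zeta_t .$$
The graph $R$ has a factorization of width $2\cdot2^t/L^2$ and size $O(t^22^t)$. The graph $\Phi$ is ranked, and $\Phi(A,B)=0$ unless $A\subseteq B$ and $|B\setminus A|<4\Delta$.

*Proof.* Let $X_\delta$ be binomial with parameters $\delta$ and $1/2$. For $\delta\ge\Delta$ and any integer $a$, expansion in $p$-th roots of unity gives
$$\big|\,p\Pr[p\text{ divides }a+X_\delta]-1\,\big|\le p\cos(\pi/p)^\delta\le p\,e^{-4\delta/p^2}\le1/K .\tag{2}$$
In particular, the family $\mathcal C$ of subsets of $T$ with cardinality divisible by $p$ has at most $2\cdot2^t/p$ members. Define
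$$R(A,B)=\Big(1-\frac1K\Big)\,p\sum_{\substack{C\in\mathcal C,\ A\subseteq C\subseteq B\\ |C\setminus A|\ge\Delta}}2^{-|C\setminus A|}\,2^{-|B\setminus C|}.$$
This is a product of two ranked graphs through $\mathcal C$, which gives the factorization.

For $A\subseteq B$ and $\delta=|B\setminus A|$, we have
$$R(A,B)=(1-1/K)\,p\,\Pr[X_\delta\ge\Delta\text{ and }p\text{ divides }|A|+X_\delta].$$
Thus $R$ is ranked. It vanishes for $\delta<\Delta$, and is at most $1$ otherwise by (2). For $\delta\ge4\Delta$, Hoeffding's inequality gives
$$p\Pr[X_\delta<\Delta]\le p\,e^{-\delta/8}\le1/K,$$
so $R(A,B)\ge1-3/K$. Let $\Phi=1-R$ on the pairs $A\subseteq B$ with $\delta<4\Delta$, and $\Phi=0$ elsewhere. ∎

## 3. Computational complexity of the approximate transforms

### 3.1 Nonnegative weights

**Theorem 1.** For $n\ge1$ and $0<\varepsilon\le1/2$, there is a nonnegative M-algorithm which $\varepsilon$-computes $\zeta_n$ and has size
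$$O\Big(\frac{2^n}{\varepsilon\log(1/\varepsilon)}\Big).$$

*Proof.* Let $K$ be the least power of two with $K\ge5/\varepsilon$. If $K$ is below an absolute constant, Lemma 2 suffices. Otherwise adopt the notation of Section 2. We seek size $O(2^nK/L)$. The fast Möbius transform achieves this when $n\le K/L$, so assume $n>K/L$. Then $r=n-t\ge K/(2L)$.

*The approximation on $T$.* Put $Y=R+W\Phi$. By Lemmas 4 and 5, and since $t^2=O(K/L)$, the graph $Y$ has a factorization of width $5\cdot2^t/L^2$ and size $O(2^tK/L)$.

Consider
$$(W\Phi)(A,B)=\sum_{A'}W(A,A')\Phi(A',B).$$
Two sets $A'$ with $\Phi(A',B)>0$ differ in fewer than $8\Delta$ elements. By Lemma 4, at most one term of the sum is nonzero. The term $A'=A$ equals $\Phi(A,B)$, and any other term is at most $\eta$. If $A\not\subseteq B$, a nonzero term has $A'\subseteq B$ and hence $A\not\subseteq A'$, so it is at most $2/K$. Therefore
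$$1-3/K\le Y(A,B)\le1+\eta\quad(A\subseteq B),\qquad 0\le Y(A,B)\le2/K\quad(A\not\subseteq B).$$

*The repair.* Put $\Psi(A,B)=1-(1-\eta)Y(A,B)$ for $A\subseteq B$, and $\Psi(A,B)=0$ otherwise. Then
$$0\le\Psi\le2\eta,\qquad\|(1-\eta)Y\|\le1,\qquad\|(1-\eta)Y+\Psi-\zeta_t\|\le2/K .$$

*The remaining coordinates.* Let $\zeta'$ be the $(1/K)$-approximation of $\zeta_r$ from Lemma 2. Apply Lemma 1 to $\Psi$ with $k=\lceil\sqrt K\rceil$, obtaining $\zeta''$ with $\|\zeta''-\zeta_r\|\le\eta$. The hypothesis $k\lceil\log_2(2^t+r)\rceil\le r$ holds for large $K$, because $t\le\ell^{O(1)}$ and $r\ge K/(2L)$.

Our algorithm computes
$$\gamma=(1-\eta)\,Y\otimes\zeta'+\Psi\otimes\zeta''.$$
Its error is at most $2/K+1/K+2\eta^2=5/K\le\varepsilon$. By (1), the first term has size
$$O(2^nK/L)+O(2^nK\ell/L^2)=O(2^nK/L).$$
By Lemma 1, the second has size $O(2^n\sqrt K)$. ∎

### 3.2 Weights of both signs

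This subsection alone uses the following result. Let $H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$.

**Walsh–Hadamard theorem** (Alman; see [Ye 26, Theorem 14.1 and §14.3]). For every $a\ge1$, the matrix $H^{\otimes a}$ has a linear circuit with rational coefficients and size $O(2^a\sqrt a)$.

**Theorem 2.** Let $0<\varepsilon\le1/2$ and $k=\lceil\log_2(1/\varepsilon)\rceil+2$. If $n\ge k\lceil3\log_2k\rceil$, then an M-algorithm with real weights and size $O(2^n\sqrt k)$ $\varepsilon$-computes $\zeta_n$.

*Proof.* On a block of $b$ elements, let $Z=\zeta_b$, let $J$ be the all-ones matrix, and put $X=Z-J/2$. The entries of $X$ are $\pm1/2$. Both $Z$ and $X$ take $O(b)$ operations per value. By telescoping,
$$\gamma_b:=Z^{\otimes k}-X^{\otimes k}=\frac12\sum_{j=1}^kX^{\otimes(j-1)}\otimes J\otimes Z^{\otimes(k-j)},\tag{3}$$
and $\|\gamma_b-\zeta_{kb}\|=2^{-k}$. This is the standard approximation of a conjunction of $k$ bits by a polynomial of degree $k-1$.

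First, every $\zeta_r$ has a $2^{-k}$-approximation of size $O(2^rk\log k)$. If $r\ge1$ and $b=\lceil\log_2(r+1)\rceil$ satisfies $kb\le r$, compute $\gamma_b\otimes\zeta_{r-kb}$ term by term, summing over block $j$ first as in Lemma 1. Otherwise $r=O(k\log k)$, and we use the fast Möbius transform.

Now fix $b=\lceil3\log_2k\rceil$, and let $\zeta'$ be this approximation for $r=n-kb$. We compute $\gamma_b\otimes\zeta'$, whose error is at most $3\cdot2^{-k}\le\varepsilon$.

For $0\le s<b$, let $\Theta_s$ act on a block by applying $H$ to bit $s+1$ when the first $s$ bits are zero, and the identity otherwise. The product $\Theta=\Theta_0\cdots\Theta_{b-1}$ is the Haar transform. Its output at the zero word is the sum of all inputs. Thus $J=\Theta\Pi\Theta^{\mathsf T}$, where $\Pi$ is the diagonal projection onto the zero word.

The matrix $\Theta_s^{\otimes k}$ is a direct sum of matrices $H^{\otimes a}$, where $a$ counts the blocks whose first $s$ bits are zero. The average of $a$ over all indices is $k2^{-s}$. By the quoted theorem and concavity, $\Theta_s^{\otimes k}$ takes $O(\sqrt{k2^{-s}})$ operations per value. Each $\Theta_s$ is symmetric. Summing over $s$, both $\Theta^{\otimes k}$ and its transpose take $O(\sqrt k)$ operations per value.

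Factor $\Theta^{\otimes k}$ out of (3) on the left and its transpose on the right. This replaces $J$ by $\Pi$. It replaces $X$ and $Z$ by $\Theta^{-1}X\Theta^{-\mathsf T}$ and $\Theta^{-1}Z\Theta^{-\mathsf T}$, which still take $O(b)$ operations per value. After tensoring with $\zeta'$, each of the $k$ terms reads and writes only $2^{n-b}$ values. Together they have size
$$O\big(k\,2^{n-b}(kb+k\log k)\big)=O(2^n).\qquad∎$$

## 4. Optimality of the fast Möbius transforms under error

For an element $b$ of a poset, let $d(b)$ be the number of elements covered by $b$. The Hasse graph has $\sum_bd(b)$ edges.

**Theorem 3.** Let $P$ be a finite poset in which any two elements with a common upper bound have a least upper bound. Let $0<\varepsilon\le1/100$, and put
$$\Lambda=\ln(1+1/\varepsilon),\qquad\kappa=\frac1{30\,\varepsilon\Lambda}.$$
Every nonnegative M-algorithm which $\varepsilon$-computes $\zeta_P$ has cost at least
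$$\sum_{b\in P}\min\{d(b),\kappa\}.$$

An exact algorithm satisfies the hypothesis for every small $\varepsilon$. Letting $\varepsilon\to0$ recovers Theorems 6 and 7 of [Kennes–Smets 90].

In the exact proof, each addition is assigned to at most one element of $P$. With error, several elements can make use of the same addition. We bound this sharing and divide the addition among them.

### 4.1 How much an addition can be shared

Let the algorithm compute $\gamma$. Rewrite it as an acyclic circuit whose *nodes* are inputs and *gates*
$$g=c'g'+c''g'',\qquad c',c''>0 .$$
The number of gates is at most the cost. Each output is a positive multiple of a node.

Let $u_g(a)$ be the coefficient of input $a$ in node $g$. Let $v_g(b)$ be the total weight of the paths from $g$ to output $b$, including the final multiplier. All paths have nonnegative weight, so
$$u_g(a)\,v_g(b)\le\gamma(a,b).\tag{4}$$

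From now on, consider only outputs $b$ with $d(b)\ge1$. Let $N(b)$ consist of $b$ and the elements it covers. Let $U_g(b)$ be the second largest of the numbers $u_g(a)$, $a\in N(b)$, counted with multiplicity. Define
$$s_g(b)=U_g(b)\,v_g(b).$$
This is zero when $g$ is an input.

**Lemma 6.** For every node $g$ and distinct $b_1,\dots,b_k$, with $k\ge1$,
$$\prod_{i=1}^ks_g(b_i)\le(1+\varepsilon)\,\varepsilon^{k-1}.$$

*Proof.* Any two distinct members of $N(b)$ have least upper bound $b$. Hence, if $b\not\le b'$, at most one member of $N(b)$ lies below $b'$. Some $a\not\le b'$ then has $u_g(a)\ge U_g(b)$, and (4) gives
$$U_g(b)\,v_g(b')\le\varepsilon .$$
For arbitrary $b,b'$, the same product is at most $1+\varepsilon$.

Number the elements in the reverse order of a linear extension, so that $b_i\not\le b_{i+1}$. Then
$$\prod_is_g(b_i)=U_g(b_k)v_g(b_1)\prod_{i<k}U_g(b_i)v_g(b_{i+1})\le(1+\varepsilon)\varepsilon^{k-1}.\qquad∎$$

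**Definition 4.** The type of a node $g$ relative to $b$, and its *charge* $\chi_g(b)$, are as follows.

| type | condition | $\chi_g(b)$ |
|---|---|---|
| owned | $s_g(b)>1/8$ | $1$ |
| shared | $9\varepsilon<s_g(b)\le1/8$ | $\ln(s_g(b)/\varepsilon)/\Lambda$ |
| light | $s_g(b)\le9\varepsilon$ | $0$ |

**Lemma 7.**

1. For every gate $g$, $\sum_b\chi_g(b)\le1$.
2. If $g$ is not light for $b$, then $\chi_g(b)\ge2/\Lambda$.
3. If $g$ is shared for $b$, then $\chi_g(b)\ge4s_g(b)$.

*Proof.* Since $9\varepsilon/8>(1+\varepsilon)\varepsilon$, Lemma 6 shows that a gate owned by one element is light for all others. If a gate has no owner, apply Lemma 6 to the elements for which it is shared, and take logarithms. This proves 1.

Assertion 2 follows from $\ln9>2$ and $\Lambda>2$.

For 3, the function $\ln(s/\varepsilon)/s$ decreases for $s\ge9\varepsilon$. Its value at $1/8$ is $8\ln(1/(8\varepsilon))$. This is at least $4\Lambda$, because $64\varepsilon(1+\varepsilon)\le1$. ∎

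### 4.2 What one output must be charged

**Lemma 8.** For each $b$ with $d(b)\ge1$, we have $\sum_g\chi_g(b)\ge\min\{d(b),\kappa\}$.

*Proof.* Fix $b$ and omit it from the notation. Suppose that the total charge is less than both $d$ and $\kappa$. Let $x$ be the number of owned gates and $y$ the number of shared gates. Then $x<d$, and Lemma 7 gives
$$x+y\le\Lambda\kappa/2=\frac1{60\varepsilon}.\tag{5}$$

In topological order, give each node $g$ a label $a_g\in N(b)$:

- If $g$ is not owned, let $a_g$ maximize $u_g$ on $N(b)$.
- If $g=c'g'+c''g''$ is owned, put $a_g=a_{g'}$ and *strike out* $a_{g''}$.

Striking out does not restrict later labels. Let $I$ be the set of members of $N(b)$ which are never struck out, and put $D=|I|-1$. Then $D\ge d-x\ge1$. Define
$$\varphi(g)=\sum_{a\in I\setminus\{a_g\}}u_g(a).$$
We estimate $\varphi$ for each type of node.

If $g$ is *light*, every term is at most $U_g$. Thus
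$$\varphi(g)\le(D+1)U_g\le2DU_g .\tag{6}$$

If $g$ is *owned*, then $a_g=a_{g'}$ and $a_{g''}\notin I$. Thus
$$\varphi(g)\le c'\varphi(g')+c''\varphi(g'').\tag{7}$$

If $g$ is *shared*, substitute $u_g=c'u_{g'}+c''u_{g''}$ in $\varphi(g)$. The only term from $g'$ which may be missing from $c'\varphi(g')$ is $c'u_{g'}(a_{g'})$. It occurs only if $a_{g'}\ne a_g$, and is then at most $u_g(a_{g'})\le U_g$. The same holds for $g''$. Thus
$$\varphi(g)\le c'\varphi(g')+c''\varphi(g'')+2U_g .\tag{8}$$

Let output $b$ be $\omega$ times the node $o$. Since $\omega u_o(a)=\gamma(a,b)\ge1-\varepsilon$ on $N(b)$, we have
$$\omega\varphi(o)\ge(1-\varepsilon)D .$$
Expand $\omega\varphi(o)$ by (7) and (8) in reverse topological order, stopping at light nodes. All inputs are light. The coefficient accumulated at a node $g$ is the total weight of some of the paths from $g$ to output $b$, so it is at most $v_g$.

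Suppose $z\le x+y$ gates are expanded. The nodes reached form a connected multigraph with $2z$ edges. It has at most $2z+1$ vertices, so at most $z+1$ light nodes are reached. By (6), each contributes at most $2DU_gv_g\le18\varepsilon D$. With (5), we obtain
$$(1-\varepsilon)D\le2\sum_{g\text{ shared}}s_g+18\varepsilon D\,(x+y+1)\le2\sum_{g\text{ shared}}s_g+(0.3+18\varepsilon)D .$$
As $\varepsilon\le1/100$, it follows that $\sum_{g\text{ shared}}s_g\ge D/4$. By Lemma 7, the total charge is at least $x+D\ge d$, a contradiction. ∎

*Proof of Theorem 3.* By Lemma 7, the number of gates is at least $\sum_g\sum_b\chi_g(b)$. Exchange the sums and apply Lemma 8. ∎

### 4.3 The Boolean lattice

**Corollary 1.** Uniformly for $n\ge1$ and $0<\varepsilon\le1/100$,
$$C(n,\varepsilon)=\Theta\Big(2^n\min\Big\{n,\frac1{\varepsilon\log(1/\varepsilon)}\Big\}\Big).$$

*Proof.* Here $d(B)=|B|$, and at least half of the sets have $|B|\ge n/2$. Theorem 3 gives $C(n,\varepsilon)\ge2^{n-1}\min\{n/2,\kappa\}$. For the upper bound, take the better of Theorem 1 and the fast Möbius transform. ∎

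**Corollary 2.** If $0\le\varepsilon\le1/(300\,n\ln2n)$, then $C(n,\varepsilon)=n2^{n-1}$. On the other hand, if $\varepsilon_n\,n\log n\to\infty$, then $C(n,\varepsilon_n)=o(n2^n)$.

*Proof.* The function $C(n,\varepsilon)$ is nonincreasing in $\varepsilon$ and at most $n2^{n-1}$. So it suffices to treat $\varepsilon=1/(300\,n\ln2n)$, which is less than $1/100$. Then $1+1/\varepsilon\le(2n)^{10}$, so $\Lambda\le10\ln2n$ and $\kappa\ge n$. Theorem 3 gives the bound $\sum_B|B|=n2^{n-1}$. The second assertion follows from Theorem 1. ∎

## 5. Application

### 5.1 Belief and commonality functions

Recall that
$$\mathrm{bel}_m(B)=\sum_{\emptyset\ne A\subseteq B}m(A),\qquad Q_m(B)=\sum_{A\supseteq B}m(A).$$
We allow $m(\emptyset)>0$.

**Corollary 3.** Let $0<\varepsilon\le1/100$ and $30\,n\,\varepsilon\ln(1+1/\varepsilon)\le1$. Among nonnegative M-algorithms with error at most $\varepsilon$ in every output on every bba, the least cost is $n2^{n-1}-n$ for $m\mapsto\mathrm{bel}_m$, and $n2^{n-1}$ for $m\mapsto Q_m$.

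*Proof.* We have $\kappa\ge n$. For $\mathrm{bel}$, apply Theorem 3 to the poset of nonempty subsets. There $d(B)=|B|$, except that $d(B)=0$ for singletons. For $Q$, apply it to $(\wp\Omega,\supseteq)$. The exact algorithms of [Kennes–Smets 90] attain both bounds. ∎

**Example.** For $\varepsilon=10^{-4}$ we have $\kappa>36$. On frames of at most $36$ elements, this tolerance does not save a nonnegative algorithm a single addition.

Theorems 1 and 2 apply to $\mathrm{bel}$ by ignoring the input at $\emptyset$, and to $Q$ by taking complements. The commonality function of the unnormalized Dempster combination of $m_1$ and $m_2$ is $Q_{m_1}Q_{m_2}$. Two approximate transforms and $2^n$ products therefore give it within $2\varepsilon+\varepsilon^2$. We make no such claim for the combined masses, because inversion can amplify the error.

### 5.2 Comparison between the two kinds of weights

The table gives the least number of additions divided by $2^n$, for fixed $a$ and large $n$.

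| error $\varepsilon$ | nonnegative weights | real weights |
|---|---|---|
| fixed, in $(0,1/100]$ | $\Theta(1)$ | $O(1)$ |
| $n^{-a}$, $0<a\le1$ | $\Theta(n^a/\log n)$ | $O(\sqrt{\log n})$ |
| $n^{-a}$, $a>1$ | exactly $n/2$ | $O(\sqrt{\log n})$ |

## Conclusions

Among nonnegative M-algorithms, the fast Möbius transform remains exactly optimal up to an error of order $1/(n\log n)$. For larger errors, up to $1/100$, the optimal cost per value has order $1/(\varepsilon\log(1/\varepsilon))$, whatever the size of the frame. The logarithm has the same origin in both bounds: about $\log(1/\varepsilon)$ comparable sets can share an addition when their weights form a geometric progression.

The constants in Theorem 1 are large, and we do not claim that its algorithm is practical. The leading constant in Corollary 1 is left open, as is the optimality of Theorem 2.

## References

[Ben Yaghlane et al. 01] A. Ben Yaghlane, T. Denœux, K. Mellouli, Coarsening approximations of belief functions, *ECSQARU*, 2001.

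[Björklund et al. 07] A. Björklund, T. Husfeldt, P. Kaski, M. Koivisto, Fourier meets Möbius: fast subset convolution, *STOC*, 2007.

[Boyar–Find 15] J. Boyar, M. G. Find, Cancellation-free circuits in unbounded and bounded depth, *Theoret. Comput. Sci.* 590, 2015.

[Carter–Wegman 79] J. L. Carter, M. N. Wegman, Universal classes of hash functions, *J. Comput. System Sci.* 18, 1979.

[de Bruijn et al. 51] N. G. de Bruijn, C. van Ebbenhorst Tengbergen, D. Kruyswijk, On the set of divisors of a number, *Nieuw Arch. Wiskunde* 23, 1951.

[Gruslys et al. 19] V. Gruslys, I. Leader, I. Tomon, Partitioning the Boolean lattice into copies of a poset, *J. Combin. Theory Ser. A* 161, 2019.

[Harmanec 99] D. Harmanec, Faithful approximations of belief functions, *UAI*, 1999.

[Hrubeš 20] P. Hrubeš, On ε-sensitive monotone computations, *Comput. Complexity* 29, 2020.

[Jukna–Sergeev 13] S. Jukna, I. Sergeev, Complexity of linear Boolean operators, *Found. Trends Theor. Comput. Sci.* 9, 2013.

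[Kaski et al. 16] P. Kaski, J. Kohonen, T. Westerbäck, Fast Möbius inversion in semimodular lattices and U-labelable posets, arXiv:1603.03889.

[Kennes 92] R. Kennes, Computational aspects of the Möbius transformation of graphs, *IEEE Trans. Systems Man Cybernet.* 22, 1992.

[Kennes–Smets 90] R. Kennes, P. Smets, Computational aspects of the Möbius transform, *UAI*, 1990; posted on arXiv in 2013.

[Shafer 76] G. Shafer, *A Mathematical Theory of Evidence*, Princeton University Press, 1976.

[Tomar 26] T. S. Tomar, Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth, arXiv:2612.00720.

[Yates 37] F. Yates, *The Design and Analysis of Factorial Experiments*, Imperial Bureau of Soil Science, 1937.

[Ye 26] L. Ye, Depth–size tradeoffs for the Walsh–Hadamard transform, arXiv:2612.27217.
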